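# Mappings of the mixed integer cut describe every bounded pure integer hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aráoz, Evans, Gomory and Johnson proposed to explain facets of master polyhedra by seeds and facet-preserving mappings. We show that one seed, the mixed integer cut, and three of their mappings suffice, provided that one may pass to larger groups and delete coefficients. For every pure integer program $Ax=b$, $x\ge0$ with $b\neq0$ and a nonempty bounded relaxation, the facets so generated for a single cyclic group relaxation, together with the linear constraints, describe the integer hull. When the entries of $b$ have greatest common divisor 1, the cuts obtained with at most $k-1$ rounds of mappings have exactly the same closure as the Chvátal–Gomory proofs of length at most $k$. Every nontrivial facet of a master knapsack polytope, or of a master cyclic group polyhedron with nonzero right-hand side, of order $N$ is obtained by $N^{O(\log N)}$ mappings followed by deletion and tilting.

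## 1. Introduction

### 1.1. Motivation

Take a pure integer program with constraints

$$Ax=b,\qquad x\ge 0\text{ and integer},\tag{1.1}$$

where $A$ has integer columns $a_1,\dots,a_q$, the vector $b\ne0$ is integer, and the relaxation $P=\{x\ge0: Ax=b\}$ is nonempty. An integer row vector $u$ and a modulus $n$ give the congruence $\sum_j(ua_j)x_j\equiv ub\pmod n$. Each facet $\pi$ of the corresponding master cyclic group polyhedron then gives the cut

$$\sum_j\pi(ua_j)x_j\ge\pi(ub).\tag{1.2}$$

The coefficients of $\pi$ at absent group elements are deleted. To use (1.2) one needs an explicit supply of facets, and their number grows exponentially [12].

Aráoz, Evans, Gomory and Johnson [1] built such a supply from *seeds*, which are explicit facets, and *mappings*, which carry facets of one master problem to facets of another. They accounted for many facets in this way, but did not expect to account for all. This leaves two questions about their method: which cuts can it produce, and how many mappings does a given cut require?

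We start from the mixed integer cut and repeat one round of three mappings from [1]: apply an automorphism, repeat the result periodically to get a knapsack facet, and tilt this back to a group facet. We call the outcome of $k-1$ rounds a *chain facet of depth $k$*. It is specified by $k$ integers, and its cuts (1.2) are *chain cuts*. We prove the following.

- **The method is complete** (Theorem 5.4). If $P$ is bounded, chain cuts from a single congruence, together with the constraints of $P$, describe the integer hull. For unbounded $P$, we obtain every rational valid inequality $cx\ge c_0$ for which $c$ is positive on the nonzero recession directions.
- **Depth equals proof length** (Theorem 5.5). If $P$ is bounded and $\gcd(b)=1$, chain cuts of depth at most $k$ are together exactly as strong as Chvátal–Gomory proofs with at most $k$ cuts. For other $b$ the loss is at most polynomial. The orders of the groups have polynomially many digits in $k$ and the input size.
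- **All nontrivial master facets arise** (Theorem 6.2 and Corollary 6.3). This holds, after deletion and tilting, for the cyclic group, knapsack and covering problems of [1].

Several earlier constructions compose cuts. They include the two-step and $n$-step mixed integer rounding functions of Dash and Günlük [8] and Kianfar and Fathi [14]. The closest is the sequential merge of Dey and Richard [9], which applies two group cuts in succession, as our Lemma 3.4 does. These papers give families of facets, whereas our concern is the converse problem of realizing an arbitrary cut.

Basu, Hildebrand and Molinaro [2] approximate continuous minimal functions by two-slope extreme functions. Köppe and Zhou [15] show that every cyclic group facet is the restriction of such a function. Both constructions modify the target function, whose subadditivity must already be known. A chain facet is instead determined by its moduli, and elementary conditions on those integers certify that it is a facet.

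It is classical that a bounded program can be aggregated into one row [4]. It is also classical that rounding combinations of all previous inequalities is complete [3, 5, 17], and we use this fact. The new step is to show that such a derivation can be encoded in one congruence, by mappings that each take a single facet to a facet.

### 1.2. Structure of paper

Section 2 recalls the master problems, and Section 3 defines chain facets. Section 4 converts a suitable sequence of cuts into a chain, working backwards from the last cut. Section 5 applies this to integer programs. Section 6 returns to master polyhedra and shows that large groups cannot be avoided. Appendix A bounds the length of knapsack proofs.

## 2. The master problems

For $0<r<n$, let $P(C_{n,r})$ be the convex hull of the nonnegative integer solutions of $\sum_{i=1}^{n-1}ix_i\equiv r\pmod n$. We regard coefficient vectors as $n$-periodic functions on $\mathbb Z$ with $\pi(0)=0$. Let $\Sigma_{n,r}$ be the cone of those functions for which

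$$\pi(i)+\pi(j)\ge\pi(i+j),\qquad \pi(i)+\pi(r-i)=\pi(r)$$

for all $i,j$. These are the *subadditivity* and *complementarity* conditions. They force $\pi\ge0$, since $n\pi(i)\ge\pi(ni)=0$. Throughout, a facet of a master polyhedron means a facet-defining inequality other than a nonnegativity constraint.

**Theorem 2.1 (Gomory [11]).** *The facets of $P(C_{n,r})$ are the inequalities $\sum\pi(i)x_i\ge\pi(r)$ given by the extreme rays of $\Sigma_{n,r}$.*

The master knapsack polytope $P(K_r)$ is the convex hull of the nonnegative integer solutions of $\sum_{i=1}^r ix_i=r$. It has dimension $r-1$. With $\rho_0=0$, call $(\rho_1,\dots,\rho_r)$ *minimal* if $\rho_i+\rho_j\ge\rho_{i+j}$ whenever $i+j\le r$, with equality when $i+j=r$. *Tilting* replaces $\rho_i$ by $\rho_i+\alpha i$. The facets $\rho x\ge\rho_r$ of $P(K_r)$ are the extreme rays of the cone of minimal vectors, taken modulo tilting [1, Theorem 4.1].

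## 3. Chain facets

### 3.1. One round of mappings

**Definition 3.1.** A *chain* of *depth* $k$ and *order* $n_k$ is a sequence of integers $n_1,\dots,n_k$ with

$$n_1\ge2,\qquad n_{l+1}\ge2n_l,\qquad \gcd\big(n_{l+1}(n_{l+1}-1),\,n_l\big)=1.$$

The *chain facet* of $(n_1)$ is the mixed integer cut $\pi(i)=i$, $0\le i<n_1$. Suppose that a chain of order $d$ has facet $\pi$ and is prolonged by $n$. Choose $t$ with $t(n-1)\equiv-1\pmod d$. The new chain facet is

$$\pi'(i)=n\,\pi(ti)+\pi(-tn)\,i,\qquad 0\le i<n.\tag{3.1}$$

Formula (3.1) composes the mappings *auto*, *cyc* and *tilt* of [1, Theorems 3.2, 6.9 and 5.2], passing through $P(K_{n-1})$. We need the explicit tilting constant, so we give a direct proof.

**Theorem 3.2 (chain).** *A chain facet of order $n$ is a facet of $P(C_{n,n-1})$.*

*Proof.* If a member of $\Sigma_{n,n-1}$ is a sum of two members, each of its tight subadditivity relations is tight for both summands. For the seed, the relations $\pi(i)+\pi(1)=\pi(i+1)$ therefore prove extremality.

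For the induction step, put $\sigma(i)=\pi(ti)$. Since $t$ is a unit modulo $d$, the function $\sigma$ is extreme in $\Sigma_{d,s}$, where $s=(n-1)\bmod d$. We have $\pi'(i)=n\sigma(i)+\sigma(-n)i$. Complementarity, and subadditivity for $i+j<n$, are inherited from $\sigma$. For $0\le i,j<n\le i+j$,

$$\pi'(i)+\pi'(j)-\pi'(i+j-n)=n\big[\sigma(i)+\sigma(j)+\sigma(-n)-\sigma(i+j-n)\big]\ge0.$$

Let $e$ be the largest multiple of $d$ below $n$. Then $2e\ge n$, and equality holds for $i=j=e$.

Suppose $\pi'=\varphi+\psi$ with both terms in $\Sigma_{n,n-1}$. The tight relations give $\varphi(i+d)=\varphi(i)+\varphi(d)$ for $0\le i<n-d$. Thus $\bar\varphi(i)=\varphi(i)-\beta i$, where $\beta=\varphi(d)/d$, has period $d$ on $\{0,\dots,n-1\}$. Because $n\ge 2d$, it defines a member of $\Sigma_{d,s}$.

Define $\bar\psi$ in the same way. Then $\bar\varphi+\bar\psi=n\sigma$, so $\bar\varphi=\kappa\sigma$ for some $\kappa$. The relation $2\varphi(e)=\varphi(2e-n)$ now gives $n\beta=\kappa\sigma(-n)$. Hence $\varphi=(\kappa/n)\pi'$. □

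**Example 3.3.** The chain $(3,8)$ has $t=2$ and gives $6\cdot(3,2,1,4,3,2,5)$. This is facet C25 in [1, Table B.2].

### 3.2. Chain cuts and cutting-plane proofs

A *system* $S$ is a set of constraints of the form (1.1), with integer data, $b\ne0$ and $L=\{x:Ax=b\}\neq\emptyset$. Auxiliary systems may have an empty relaxation. We write $\langle S\rangle$ for the encoding length.

A *form* is an affine expression in the variables. It is *integral* if its coefficients and constant term are integers. Identities between forms are understood on $L$. Since $b\ne0$, the variables span the space of forms.

Let $\Gamma_0$ be the cone generated by the variables, and let $\Gamma(h_1,\dots,h_i)$ have the additional generators $h_1,\dots,h_i$. These cones are full dimensional. Their interiors consist of the combinations in which every generator has a positive coefficient. The inequality $h\ge0$ *follows from* $h_1,\dots,h_i$ if $h-\delta\in\Gamma(h_1,\dots,h_i)$ for some $\delta\ge0$.

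A Chvátal–Gomory *proof of length $k$* is a sequence of integral forms $h_1,\dots,h_k$, its *lines*, such that

$$h_i+1-\varepsilon_i\in\Gamma(h_1,\dots,h_{i-1})\quad\text{for some }\varepsilon_i>0.\tag{3.2}$$

Thus each line rounds $h_i>-1$ to $h_i\ge0$. The sequence proves every inequality that follows from its lines. It is a *refutation* if $-1$ lies in the final cone. We also consider proofs *over* a larger starting cone than $\Gamma_0$.

We use the theorem of Chvátal and Schrijver [17, Corollary 23.2b]: if (1.1) has an integer solution, every rational valid inequality has a proof, and otherwise there is a refutation.

For a chain facet $\pi$ of order $n$ and an integer vector $u$ with $ub\equiv-1\pmod n$, the *chain cut* is $\Phi(\pi,u)\ge0$, where

$$\Phi(\pi,u)=\sum_j\pi(ua_j)x_j-\pi(-1).$$

It depends only on $u$ modulo $n$.

The *extension* of $S$ by an integer row $(w,w_0)$ is the system $S'$ with one more nonnegative integer variable $z$, its *slack*, and a last equation $wx+z=w_0$. We identify the forms of $S$ and $S'$ through $z=w_0-wx$.

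**Lemma 3.4.** *Let $\Phi(\pi',u)\ge0$ be a chain cut of order $n$ for $S$. Extend $S$ by $w=\lfloor uA/n\rfloor$, $w_0=\lfloor ub/n\rfloor$. If $\pi'$ has depth 1, then $\Phi(\pi',u)=nz$. If $\pi'$ is given by (3.1), then*

$$\Phi(\pi',u)=n\,\Phi\big(\pi,\,t(u,-n)\big),$$

*where the cut on the right is a chain cut for $S'$. Consequently, every chain cut of depth $k$ has a proof of length $k$.*

*Proof.* Put $\ell_j=ua_j\bmod n$. Combining the equations of $S'$ with multipliers $(u,-n)$ gives

$$\sum_j\ell_jx_j-nz=n-1.\tag{3.3}$$

This is the first assertion. In the second case, $t(n-1)\equiv-1\pmod d$, and

$$\Phi\big(\pi,t(u,-n)\big)=\sum_j\pi(t\ell_j)x_j+\pi(-tn)z-\pi(-1).$$

Multiply by $n$, substitute for $nz$ from (3.3), and compare with (3.1).

Finally, (3.3) shows that $z+1-1/n\in\Gamma_0$, so $z$ is a permissible first line. It is Gomory's fractional cut. By induction, the chain cut for $S'$ needs $k-1$ further lines. □

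## 4. Chain cuts from sequences of cuts

In Lemma 3.4, each new cut is taken from the single row (3.3). A general proof may combine all earlier rows in a new way at each step. The key observation is that a fractional cut depends only on the approximate position of $u/n$. The residues of $(u,n)$ modulo a smaller number remain free, and they can store the multipliers for all later cuts.

### 4.1. Regular extensions

**Definition 4.1.** The extension of $S$ by $(w,w_0)$ is *regular* if there is a real vector $y$, a *witness*, such that $yb=w_0+1$ and

$$\lfloor y'A\rfloor=w\quad\text{for all }y'\text{ sufficiently near }y\text{ with }y'b<yb.\tag{4.1}$$

It is *primitive* if $w_0+1$ and the entries of $b$ have greatest common divisor 1.

The slack of a regular extension is a permissible line, since $z+1-(yb-y'b)=(y'A-w)x\in\Gamma_0$.

**Lemma 4.2.** *Let $h=w_0-w^\circ x$ be an integral form, and suppose that $h+1=\sum_j f_jx_j$ with all $f_j>0$. There is a regular extension with right-hand side $w_0$ such that $h-z$ is a nonnegative combination of the variables with $f_j\ge1$.*

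*Proof.* The identity on $L$ means that $yA=w^\circ+f$ and $yb=w_0+1$ for some $y$. Move $y$ slightly within the hyperplane $yb=w_0+1$, so that $ya_j\notin\mathbb Z$ for every column that is not a real multiple of $b$.

For a column $a_j=\lambda b$, the value $y'a_j=\lambda y'b$ stays on one side of $ya_j$ when $y'b<yb$, or is constant. Hence (4.1) holds for some $w$. If the move was small enough, then $w\ge w^\circ$, with $w_j=w^\circ_j$ wherever $f_j<1$. Finally, $h-z=(w-w^\circ)x$. □

As in [6], we always *reduce* the new row by subtracting $\lfloor y\rfloor(A,b)$ from it. This preserves the form $z$, regularity, primitivity and the greatest common divisor of the right-hand sides. The witness then has entries in $[0,1)$, so

$$|w_j|\le\|a_j\|_1+1,\qquad |w_0|\le\|b\|_1+1.$$

Thus $k$ successive extensions give a system whose encoding length is polynomial in $k$ and $\langle S\rangle$.

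### 4.2. Removing a row

Let $S'$ be an extension with right-hand side $b'$. Let $U$ be an integer multiplier vector for $S'$ with last coordinate $v$, and let $d\ge1$. Call $(U,d)$ *good* if

$$Ub'\equiv-1\pmod d,\qquad \gcd\big(v(v-1),d\big)=1.$$

Every pair with $d=1$ is good.

For size estimates only, we use Iwaniec's theorem [13]: there is an absolute constant $K$ such that, for every integer $R\ge2$, any $K(\log R)^2$ consecutive integers include one coprime to $R$. The same follows for consecutive terms of a progression $n_0+Mp$ with $\gcd(n_0,p)=1$. Indeed, primes dividing $p$ divide no term, and $p$ is invertible modulo the other primes of $R$.

**Lemma 4.3.** *Let $S'$ be a primitive regular extension of $S$ by $(w,w_0)$. Let $(U,d)$ be good for $S'$, and let $Q$ be a positive integer. There are an integer $n\ge2d\|b\|_\infty$, coprime to $dQ$, and an integer vector $u$ such that*

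$$ub=n(w_0+1)-1,\qquad \lfloor uA/n\rfloor=w,\qquad (1-v)(u,-n)\equiv U\pmod d.\tag{4.2}$$

*They can be chosen with the following properties.*

1. *If $S$ is itself an extension of a system, then $(u,n)$ is good for $S$.*
2. *If $Q=1$, then $n\le d(1+\log d)^2\,2^{\operatorname{poly}\langle S'\rangle}$.*
3. *If the order of a chain facet $\pi$ divides $d$, then $n$ prolongs its chain, and the new facet satisfies $\Phi(\pi',u)=n\Phi(\pi,U)$.*

*Proof.* Write $\gamma=w_0+1$, $g=\gcd(b)$ and $t=1-v$.

*The witness.* If $a_j$ is not a real multiple of $b$, then (4.1) forces $w_j<ya_j<w_j+1$. Conversely, every solution of $yb=\gamma$ and these strict inequalities is a witness, because on the other columns $y'a_j$ depends only on $y'b$. We may therefore take $y$ rational and of polynomial encoding length.

Let $D$ be a common denominator of $y$. Since $ya_j\in D^{-1}\mathbb Z$, condition (4.1) holds whenever $y'b<\gamma$ and

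$$|y'a_j-ya_j|<1/D\quad\text{for all }j.\tag{4.3}$$

*A first solution.* We have $U(b,\gamma)=Ub'+v\equiv-t\pmod d$. Thus an integer vector congruent to $t^{-1}U$ has scalar product $-1$ with $(b,\gamma)$ modulo $d$. By primitivity, adding $d$ times a suitable integer vector makes this product exactly $-1$. Call the result $(u_0,-n_0)$. It satisfies the first and third conditions of (4.2).

The first condition makes $n_0$ coprime to $g$. The congruence $-tn_0\equiv v$ makes it coprime to $d$. Choose an integer vector $p$ with $pb=g\gamma$. Adding $d(p,g)$ to $(u_0,n_0)$ preserves both conditions. After fewer than $D$ such additions, we may assume that $\gcd(n_0,dD)=1$.

*Moving towards the witness.* For an integer $M$, put

$$u=u_0+MdDy,\qquad n=n_0+MdD.$$

The first and third conditions still hold. For $n>0$,

$$(u/n)b=\gamma-1/n,\qquad u/n-y=(u_0-n_0y)/n.$$

For large $M$, therefore, (4.3) gives the second condition, and $n\ge2d\|b\|_\infty$. Since $\gcd(n_0,dD)=1$, we can also make $n$ coprime to any prescribed nonzero integer.

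*Property 1.* Use a star for last coordinates. The column of the last slack of $S$ is the last unit vector. It is not a multiple of $b$, because an earlier entry of $b$ is nonzero. Hence $y^*\notin\mathbb Z$. The integer

$$R_0=Du^*-nDy^*$$

does not depend on $M$, and $R_0\equiv-n_0Dy^*\not\equiv0\pmod D$. So $R=R_0(R_0-D)$ is nonzero. A prime dividing both $n$ and $u^*(u^*-1)$ divides $R$. It is therefore enough to choose $n$ coprime to $QR$. When $S$ is not an extension, take $R=1$.

*Property 2.* The auxiliary integer vectors can be chosen of polynomial encoding length. Thus the entries of $(u_0,n_0)$, and $R_0$, are at most $d\,2^{\operatorname{poly}\langle S'\rangle}$ in absolute value. Every $M$ beyond a threshold $2^{\operatorname{poly}\langle S'\rangle}$ is large enough. By Iwaniec's theorem, a suitable $M$ lies within $O(\log^2(2|R|))$ of that threshold.

*Property 3.* Multiplying the congruence in (4.2) by $b'=(b,w_0)$ gives $t(n-1)\equiv-1\pmod d$. Also $\gcd(n,d)=1$ and $n\ge2d$. So $n$ prolongs the chain, with this value of $t$, and Lemma 3.4 applies. □

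A *tower* is a sequence of systems $S_0,\dots,S_k$, each a primitive regular extension of its predecessor. We denote its slacks by $z_1,\dots,z_k$.

**Theorem 4.4 (tower).** *For every tower with $k\ge1$, some chain cut for $S_0$ of depth $k$ has $\Phi$ equal to a positive multiple of $z_k$. Its order is at most $2^{\operatorname{poly}\langle S_k\rangle}$.*

*Proof.* Apply Lemma 4.3 to $S_k$ with $U=0$ and $d=Q=1$. This gives a multiplier for $S_{k-1}$ and a modulus $n_1$. By Lemma 3.4, the seed of order $n_1$ gives the cut $n_1z_k\ge0$.

Continue down the tower. Property 1 permits the next application of the lemma. Property 3 raises the depth by one and multiplies the cut by a positive number. After $k$ applications we have a chain cut for $S_0$. By property 2,

$$\log n_{l+1}\le\log n_l+2\log(1+\log n_l)+\operatorname{poly}\langle S_k\rangle,$$

which gives the bound on the order. □

## 5. Cuts for integer programs

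### 5.1. Preparing a proof

Call a proof *strict* if each $h_i+1$ lies in the interior of $\Gamma(h_1,\dots,h_{i-1})$. This condition implies (3.2). If $P$ is bounded, some combination of the equations has positive coefficients and a positive right-hand side. Then $1\in\operatorname{int}\Gamma_0$, and every proof is strict.

The next lemma is the standard device for lifting cuts from a face; see [6, 17].

**Lemma 5.1.** *Let $e$ be an integral form in a cone $\Gamma$, and let $h_1,\dots,h_k$ be a refutation over $\Gamma+\mathbb Re$. If the integers $M_1,\dots,M_k$ are successively chosen large enough, then*

$$h_1+M_1e,\ \dots,\ h_k+M_ke,\ e-1$$

*is a proof over $\Gamma$.*

*Proof.* In the combination that certifies line $i$, replace each earlier $h_l$ by $(h_l+M_le)-M_le$. Only $e$ can have a negative coefficient, and adding $M_ie$ corrects this. In the same way, $Me-1$ lies in the final cone for some $M>0$. This certifies the line $e-1$. □

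Call an inequality $cx\ge c_0$ *coercive* if $cx>0$ for every nonzero $x\ge0$ with $Ax=0$. When $P$ is bounded, every inequality is coercive.

**Lemma 5.2.** *Every rational coercive inequality valid for (1.1) follows from the last line alone of some strict proof.*

*Proof.* By the theorem of the alternative, adding a combination of the equations makes all coefficients of $c$ positive. Scale so that $c$ and $c_0$ are integral. Since $cx\in\operatorname{int}\Gamma_0$, the form $cx-1$ is a strict first line. This suffices if $c_0\le1$.

Suppose a strict proof ends with $e=cx-\gamma$, where $1\le\gamma<c_0$. By the Chvátal–Schrijver theorem, there is a refutation once $-e$ is added to the cone. Lemma 5.1 prolongs the proof to $e-1$.

With the $M_i$ large, each added line has the shape $h=c'x-\gamma'$, where $c'>0$ and $\gamma'\ge1$. The form $h+1$ lies on the segment from $h+1-\varepsilon$ to the interior point $c'x$, and it is not the first endpoint. So it is interior, and the longer proof is strict. Repeat until $\gamma=c_0$. □

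**Lemma 5.3.** *A strict proof $h_1,\dots,h_k$ can be replaced by a strict proof in which all constant terms are even. The new proof contains $h_i$ or $2h_i$ for every $i$, and ends with $h_k$ or $2h_k$. Its length is polynomial in the encoding lengths of $S$ and of the original lines.*

*Proof.* Suppose that $h_i$ has an odd constant term, and put $H=h_i+1$. This form is interior to the preceding cone. Choose an integer $a\ge0$ such that $H-2^{-a}$ lies in that cone. The usual size bounds for linear programs allow $a$ to be polynomial. Replace $h_i$ by the lines

$$pH-2,\qquad p=2^a+1,\ 2^{a-1}+1,\ \dots,\ 2.$$

Such a line is strict if $H-1/p$ is interior. For the first line, this follows from $1/p<2^{-a}$. For a later line $p'$ following $p$, the cone contains $H-2/p$, and $1/p'<2/p$. All the constant terms are even, and the last line is $2h_i$. □

We also use one *preliminary extension*. For a large integer $M$, the form $h_0=M\sum_jx_j-2$ has $h_0+1\in\operatorname{int}\Gamma_0$. Lemma 4.2 gives a regular extension $S_1$ of $S$ with $w_0=-2$, which is primitive. The right-hand sides of $S_1$ have greatest common divisor $\gcd(b,2)$. Hence every later extension made from a form with an even constant term is primitive. If $\gcd(b)$ is odd, every later extension is primitive.

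### 5.2. One congruence suffices

**Theorem 5.4 (complete).** *Given finitely many rational coercive inequalities valid for (1.1), there are $n$ and $u$ such that each of them follows from a single chain cut with order $n$ and multiplier $u$. In particular, if $P$ is bounded, its integer hull is the intersection of $P$ with finitely many chain cuts from one congruence.*

*Proof.* Let $S_1$ be the preliminary extension. Take one of the inequalities. By Lemmas 5.2 and 5.3, it follows from the last line of a strict proof $h_1,\dots,h_k$ with even constant terms.

We claim that, for each $i$, any tower beginning with $S,S_1$ can be prolonged by at least one step so that its last slack $z$ satisfies $h_i-z\in\Gamma_0$. Here $\Gamma_0$ is generated by the original variables.

Use induction on $i$. By strictness,

$$h_i+1=\sum_j f_jx_j+\sum_{l<i}\mu_lh_l,\qquad f_j>0,\quad\mu_l>0.$$

Choose an integer $p$ larger than every $\mu_l$, and apply the claim $p$ times for each $l<i$. Then $h_l$ is the average of $p$ slacks plus a member of $\Gamma_0$, and all these slacks are distinct. After substitution, $h_i+1$ has positive coefficients on the original variables and coefficients in $[0,1)$ on all slacks.

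Each slack is a linear combination of the original variables on $L$. A small change of representation therefore puts all slack coefficients in $(0,1)$ and keeps the other coefficients positive. Lemma 4.2 now gives $h_i-z\in\Gamma_0$. The extension is primitive because the constant term of $h_i$ is even. This proves the claim.

Thus each given inequality follows from the last slack of a tower that properly prolongs $S,S_1$. Descend each tower as in Theorem 4.4, but stop at $S_1$. This represents its last slack by a chain cut $\Phi(\pi^l,U^l)\ge0$ for $S_1$ of some order $d_l$, where $(U^l,d_l)$ is good. Using $Q$ in Lemma 4.3, we make the $d_l$ pairwise coprime.

Put $d=\prod d_l$, and choose $U\equiv U^l\pmod{d_l}$ for all $l$. The pair $(U,d)$ is good. One more application of Lemma 4.3 gives $n$ and $u$, and property 3 applies to all the $\pi^l$ at once.

For the last statement, apply the result to a finite rational description of the integer hull. □

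### 5.3. The number of mappings

**Theorem 5.5 (length).** *Let $S$ be the system (1.1), and suppose that $P$ is bounded.*

1. *Every chain cut of depth $k$ has a proof of length $k$.*
2. *Every inequality with a proof of length $k$ follows from at most $k'$ chain cuts, each of depth at most $k'$ and order at most $2^{\operatorname{poly}(k,\langle S\rangle)}$. One may take $k'=k$ if $\gcd(b)=1$, $k'=k+1$ if $\gcd(b)$ is odd, and $k'=\operatorname{poly}(k,\langle S\rangle)$ in general.*
3. *Suppose that $\gcd(b)=1$ and that the integer hull has affine hull $L$. For each facet-defining inequality of the integer hull that is not valid for $P$, the least depth of a chain cut defining the same facet equals the least length of a proof.*

*Proof.* Part 1 is contained in Lemma 3.4.

For part 2, the given proof $h_1,\dots,h_k$ is strict. We construct regular extensions with

$$\Gamma(h_1,\dots,h_i)\subseteq\Gamma(z_1,\dots,z_i).$$

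If this holds for $i$, then $h_{i+1}+1$ is interior to the cone on the right. It is therefore a positive combination of all the current variables. Lemma 4.2 gives the inclusion for $i+1$. At the end, the inequality follows from $z_1,\dots,z_k$.

If $\gcd(b)=1$, all these extensions are primitive. Apply Theorem 4.4 to each initial segment of the tower. Reduction of the rows gives the bound on the orders. If $\gcd(b)$ is odd, do the same after making the preliminary extension.

If $\gcd(b)$ is even, first carry out the construction without regard to primitivity. The slacks $z_1,\dots,z_k$ form a proof of the same inequality. Written in the original variables, they have polynomial encoding length. Apply Lemma 5.3 to this proof, make the preliminary extension, and carry out the construction again. The result is now a tower.

For part 3, let the facet be $h\ge0$, with a shortest proof of length $k$. Since $1\in\Gamma_0$, part 2 writes $h$ as a nonnegative combination of variables and chain cuts of depth at most $k$. Every term is valid for the integer hull and vanishes on the facet. Hence every nonzero term is a positive multiple of $h$. Such a term cannot be a multiple of a variable, because $h\ge0$ is not valid for $P$. So one of the chain cuts defines the facet. Part 1 gives the reverse bound. □

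In particular, when $\gcd(b)=1$, intersecting $P$ with all chain cuts of depth at most $k$ gives the same set as intersecting it with all inequalities that have proofs of length at most $k$.

Lower bounds transfer as well. Pudlák [16] gave infeasible 0–1 programs for which every refutation has length $2^{\langle S\rangle^{\Omega(1)}}$. If chain cuts of depth at most $k$ refute such a program, then $q+1$ of them do so by Carathéodory's theorem. Part 1 gives a refutation of length at most $(q+1)k$. Thus $k\ge2^{\langle S\rangle^{\Omega(1)}}$.

## 6. Knapsack and cyclic group facets

### 6.1. Recovering the master facets

The following lemma is proved in Appendix A.

**Lemma 6.1.** *Every facet of $P(K_r)$ has a proof of length $r^{O(\log r)}$ from the knapsack equation and nonnegativity.*

**Theorem 6.2 (master).** *For every rational minimal vector $(\rho_1,\dots,\rho_r)$ there are a chain facet $\pi$ of order $n>r$, an integer $u$ with $ur\equiv-1\pmod n$, and numbers $\kappa>0$ and $\alpha$ such that*

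$$\rho_i=\kappa\,\pi(ui)+\alpha i,\qquad i=1,\dots,r.\tag{6.1}$$

*If $\rho$ is a facet of $P(K_r)$, both the depth and $\log n$ can be taken to be $r^{O(\log r)}$.*

The function $i\mapsto\pi(ui)$ is an automorphic image of $\pi$ and a facet of $P(C_{n,r})$. Thus $\rho$ is obtained by deleting all but its first $r$ coefficients, then scaling and tilting.

*Proof.* If $\rho_i$ is proportional to $i$, use the seed of order $r+1$ and $u=1$. Otherwise apply Theorem 5.4 to the valid inequality $\rho x\ge\rho_r$. On the knapsack hyperplane we obtain

$$\rho x-\rho_r=\kappa\,\Phi(\pi,u)+\sum_i\nu_ix_i,\qquad \kappa\ge0,\quad\nu_i\ge0.$$

By complementarity, both $\rho x-\rho_r$ and $\Phi(\pi,u)$ vanish at every partition of $r$ into one or two parts. Every variable is positive at some such partition, so $\nu=0$. This gives (6.1). We have $\kappa>0$ because $\rho$ is not linear, and $n>r$ by Lemma 4.3.

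For a facet, use Lemma 6.1 and Theorem 5.5(2) instead. They give the same identity with a nonnegative combination of chain cuts, each satisfying the stated bounds. Again $\nu=0$. Since $P(K_r)$ spans its hyperplane, any nonzero term of the combination defines the facet. □

**Corollary 6.3.** *Every facet $\sigma$ of $P(C_{N,s})$, where $0<s<N$, has the form*

$$\sigma(i)=\kappa\Big(\pi(ui)-\frac iN\,\pi(uN)\Big),\qquad 1\le i<N,\tag{6.2}$$

*with $\kappa>0$, an integer $u$ and a chain facet $\pi$ of depth $N^{O(\log N)}$. Every facet of a master cyclic group polyhedron with zero right-hand side, or of a master covering polyhedron, has the form (6.1).*

*Proof.* Put $r=s+2N$. By [1, Theorem 6.9], the periodic vector $\rho_i=\sigma(i)$ is a facet of $P(K_r)$. Apply Theorem 6.2, and determine $\alpha$ from $\rho_N=0$.

The other two kinds of facets are minimal vectors by [1, Theorems 2.2 and 7.1]. In the zero right-hand side case, the constant of the inequality serves as the last coordinate. □

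**Example 6.4.** The chain $(7,23)$ has $t=-1$. With $r=9$ and $u=5$,

$$\big(\pi(5i)\big)_{i=1}^9=(56,112,168,63,119,14,70,126,182).$$

Thus $3\pi(5i)=161\rho_i+7i$, where $\rho=(1,2,3,1,2,0,1,2,3)$. This is facet K19 of [1], which is assigned there to a separate class of seeds.

**Example 6.5.** For $N=7$, take the seed of order 11 and $u=-2$. Formula (6.2) with $\kappa=7/11$ gives $(6,5,4,3,2,8)$, the three-slope facet C14 of [1].

### 6.2. Large groups are necessary

**Theorem 6.6 (order).** *If $P(C_{N,s})$ has $F$ facets, then for at least one of them every representation (6.2) uses an order $n$ with $\log_2n>\sqrt{\log_2F}-1$.*

*Proof.* A chain has at most one term in each interval $[2^i,2^{i+1})$. Hence there are at most $\nu^{\log_2\nu}$ chains of order at most $\nu$. Each has at most $\nu$ choices of $u$, and each choice gives at most one facet. The total is less than $2^{(1+\log_2\nu)^2}$. □

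Gomory and Johnson [12] give master polyhedra with $F=2^{\Omega(N)}$. For those, some facets require order $2^{\Omega(\sqrt N)}$. The passage to much larger groups, followed by deletion, is therefore essential. We do not know whether the depth in Theorem 6.2 can be made polynomial in $r$ for all facets.

## A. Proof of Lemma 6.1

We combine bit scaling, as used by Eisenbrand and Schulz [10], with repeated halving of the set of variables. The conversion of the resulting enumeration into cuts follows Cook, Coullard and Turán [6] and Dadush and Tiwari [7].

Tilt the facet so that $\rho_1=0$. Its ray is then determined by additive relations whose coefficient rows have Euclidean norm at most $\sqrt5$. By Cramer's rule and Hadamard's inequality, it has an integer generator with entries at most $5^{r/2}$ in absolute value. After a further tilt, its coefficients are integers in $[0,2^B)$, where $B=O(r)$.

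Consider all problems

$$\min\Big\{cx:\ \sum_{j\in J}jx_j=s,\ x\ge0\text{ and integer}\Big\},$$

where $\emptyset\ne J\subseteq\{1,\dots,r\}$, $0\le s\le r$, and the $c_j$ are integers in $[0,2^B)$. To *solve* such a problem means to prove its optimal lower bound, or to give a refutation if it is infeasible. The case $s=0$ needs no cuts. For $s>0$ we have $1\in\Gamma_0$, so the form of every proved inequality lies in the current cone.

Let $T_a$ be the largest length needed when $|J|\le2^a$. We have $T_0\le1$, since the single line $\lfloor s/j\rfloor-x_j$ refutes $jx_j=s$ when $j\nmid s$. Now let $2\le|J|\le2^{a+1}$. Split $J$ into nonempty sets $J_1,J_2$ of size at most $2^a$, and put $X=\sum_{j\in J_1}jx_j$.

*Raising a bound by one.* Suppose that $e=cx-\gamma$ lies in the current cone, where $\gamma$ is an integer below the optimum. The optimum may be infinite. Temporarily add $-e$ to the cone.

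For $p=0,1,\dots,s$ in turn, suppose that $X-p$ is in the cone, and also add $p-X$. The proofs that solve the subproblems $(J_1,p)$ and $(J_2,s-p)$ are now available, and they have at most $2T_a$ lines in total. Either one is a refutation, or their optimal values sum to more than $\gamma$. In both cases $-1$ enters the cone. By Lemma 5.1, we can derive $X-p-1$ in at most $2T_a+1$ lines without using $p-X$.

Eventually $X-s-1$ is in the cone. So is $s-X$, and we have a refutation. Lemma 5.1 now removes $-e$. Thus $e-1$ is derived in at most

$$W=(r+1)(2T_a+1)+1$$

lines.

*Scaling.* If the problem is infeasible, one application with $c=0$ and $\gamma=0$ refutes it. Otherwise put $c^l=\lfloor c/2^l\rfloor$, and let $m_l$ be the optimum for $c^l$. We begin with $c^B=0$ and $m_B=0$.

The vector $c^l-2c^{l+1}$ has entries 0 and 1, and every solution has $\sum x_j\le r$. Hence the bound $c^{l+1}x\ge m_{l+1}$ implies $c^lx\ge2m_{l+1}$, while $m_l\le2m_{l+1}+r$. At most $r$ unit increases are therefore needed for each $l$. It follows that

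$$T_{a+1}\le Br\big((r+1)(2T_a+1)+1\big).$$

Taking $a=\lceil\log_2r\rceil$ gives $T_a=r^{O(\log r)}$. □

## References

1. Aráoz, J., Evans, L., Gomory, R.E., Johnson, E.L.: Cyclic group and knapsack facets. Mathematical Programming **96**, 377–408 (2003)
2. Basu, A., Hildebrand, R., Molinaro, M.: Minimal cut-generating functions are nearly extreme. Mathematical Programming **172**, 329–349 (2018)
3. Blair, C.E., Jeroslow, R.G.: The value function of an integer program. Mathematical Programming **23**, 237–273 (1982)
4. Bradley, G.H.: Transformation of integer programs to knapsack problems. Discrete Mathematics **1**, 29–45 (1971)
5. Chvátal, V.: Edmonds polytopes and a hierarchy of combinatorial problems. Discrete Mathematics **4**, 305–337 (1973)
6. Cook, W., Coullard, C.R., Turán, G.: On the complexity of cutting-plane proofs. Discrete Applied Mathematics **18**, 25–38 (1987)
7. Dadush, D., Tiwari, S.: On the complexity of branching proofs. arXiv:2006.04124 (2020)
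8. Dash, S., Günlük, O.: Valid inequalities based on simple mixed-integer sets. Mathematical Programming **105**, 29–53 (2006)
9. Dey, S.S., Richard, J.-P.P.: Relations between facets of low- and high-dimensional group problems. Mathematical Programming **123**, 285–313 (2010)
10. Eisenbrand, F., Schulz, A.S.: Bounds on the Chvátal rank of polytopes in the 0/1-cube. Combinatorica **23**, 245–261 (2003)
11. Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra and its Applications **2**, 451–558 (1969)
12. Gomory, R.E., Johnson, E.L.: Some continuous functions related to corner polyhedra, I and II. Mathematical Programming **3**, 23–85 and 359–389 (1972)
13. Iwaniec, H.: On the problem of Jacobsthal. Demonstratio Mathematica **11**, 225–231 (1978)
14. Kianfar, K., Fathi, Y.: Generalized mixed integer rounding inequalities: facets for infinite group polyhedra. Mathematical Programming **120**, 313–346 (2009)
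15. Köppe, M., Zhou, Y.: All cyclic group facets inject. arXiv:1807.09758 (2018)
16. Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. Journal of Symbolic Logic **62**, 981–998 (1997)
17. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
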